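\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\lo}{\underline{\pi}}
\newcommand{\hi}{\overline{\pi}}

\title{A Short Proof of Pairwise Stability in a Two Sided Market\\
with Bounded Integer Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite one-to-one market of sellers and buyers with bounded
integer prices. For strictly increasing valuations, Ali and Javaid gave a
descending price algorithm and showed that it terminates in a pairwise stable
outcome. We give a short, self-contained proof of this theorem by rewriting
their algorithm as the deletion of trades from one finite set. The rewritten
algorithm agrees with theirs wherever their formulas are defined, and it is
correct for arbitrary real valuations. The simplification concerns the full
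theorem, algorithm included. For existence alone, we do not claim to improve on
Sotomayor's extremal argument.
\end{abstract}

\section{Introduction}

In a two-sided market with money, an outcome specifies who trades with whom and
at what price. It is pairwise stable if nobody would rather stay out, and no
seller and buyer can both gain by dealing with each other. The subject begins
with the marriage model of Gale and Shapley \cite{GS}, which has no payments,
and the assignment game of Shapley and Shubik \cite{SS}, in which money is
continuous. Crawford and Knoer \cite{CK} adapted the deferred acceptance
procedure of \cite{GS} to discrete salaries.

Ali and Farooq \cite{AF} studied bounded integer prices with linear valuations,
and Ali and Javaid \cite{AJ} passed to strictly increasing valuations. The main
result of \cite{AJ}, Theorems 6.5 and 6.6 there, says that a certain descending
price algorithm terminates and that its output is pairwise stable. In
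particular, a stable outcome exists. The proof is prepared by five lemmas. It
keeps track of real and rounded price decrements and of four sets of discarded
pairs. The only other proof for such an algorithm that we know, in the
many-to-one extension of Ali and Ali \cite{AA}, follows the same plan.

Existence by itself is older. It follows from Lahiri's theorem on two-sided
contract choice problems \cite[Theorem 1]{Lah}, which is proved by deferred
acceptance. The simplest route to it that we know is the extremal argument of
Sotomayor \cite{Sot}, and Lahiri remarks that her argument extends to his
setting. Danilov \cite{Dan} surveys these methods. They do not analyse the
algorithm of \cite{AJ}, which considers all tied first choices of a seller at
once, recomputes a maximum weight matching in every round, and skips prices.

We prove the full result of \cite{AJ}, for every choice that the algorithm
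leaves open. We first observe that its prices, decrements and discarded pairs
encode just one shrinking set of trades. Stability then has a one-sentence
reason: a deleted trade offers its buyer no gain, and a surviving trade offers
its seller no gain. This dichotomy comes from deferred acceptance \cite{GS}.
Its expression through a shrinking set of contracts appears in Alkan and Gale
\cite{AG} and in the ample systems of \cite{Dan}. Our contribution is to put the
algorithm of \cite{AJ} into this form, where a single exchange of trades
establishes its correctness. No result from the literature is used in the
proofs.

Section 2 fixes the model, and Section 3 restates it in terms of trades.
Section 4 gives the algorithm and identifies it with that of \cite{AJ}.
Termination and stability are proved in Section 5, and Section 6 compares the
proof with earlier ones.

\section{The Model Description}

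Let $U$ and $V$ be disjoint finite sets of sellers and buyers, and let
$E=U\times V$. Each pair $(i,j)\in E$ has integer bounds $\lo_{ij}\le\hi_{ij}$,
and the integers $c$ with $\lo_{ij}\le c\le\hi_{ij}$ are its \emph{feasible
prices}. A deal at price $c$ has the real value $f_{ij}(c)$ for seller $i$ and
the real value $f_{ji}(-c)$ for buyer $j$. In \cite{AJ} the functions $f_{ij}$
and $f_{ji}$ are strictly increasing. We need this assumption only in
Lemma~\ref{same}.

An \emph{outcome} $(X;p,q,r)$ consists of a set $X\subseteq E$ in which no
participant occurs twice, a vector $p$ of feasible prices, and the resulting
payoffs. These are $q_i=f_{ij}(p_{ij})$ and $r_j=f_{ji}(-p_{ij})$ for
$(i,j)\in X$, and zero for unmatched participants. The outcome is
\emph{pairwise stable} if
\begin{description}
\item[(p1)] $q\ge\mathbf 0$ and $r\ge\mathbf 0$;
\item[(p2)] $f_{ij}(c)\le q_i$ or $f_{ji}(-c)\le r_j$, for every $(i,j)\in E$
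and every feasible price $c$ of that pair.
\end{description}

\section{The Buyer Seller Trades}

A \emph{trade} is a triple $t=(i,j,c)$, where $c$ is a feasible price of
$(i,j)\in E$. There are finitely many trades. Write
\[
s(t)=f_{ij}(c),\qquad b(t)=f_{ji}(-c)
\]
for the values of $t$ to its seller and its buyer, and call $t$
\emph{acceptable} if both are non-negative.

Prices of unmatched pairs play no part in (p1) and (p2). From now on we
therefore regard an outcome as a \emph{matching} of trades, that is, a set of
trades in which no participant occurs twice.

If seller $i$ is unmatched in $X$, to \emph{insert} $t=(i,j,c)$ is to add $t$ to
$X$ and remove the former trade of $j$, if there is one. The result is a
matching in which $j$ has payoff $b(t)$ and all other buyers keep their trades.

\section{An Algorithm for Finding a Stable Outcome}

The algorithm maintains a set $A$ of trades. A trade in $A$ is a
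\emph{favourite} if it maximizes $s$ among the trades of its seller in $A$. A
seller may have several favourites.

\begin{description}
\item[Step 0:] Let $A$ be the set of acceptable trades. Put $X=\emptyset$ and
$r=\mathbf 0$.
\item[Step 1:] Call a matching a \emph{candidate} if it matches every buyer
matched in $X$ and consists of favourites $t=(i,j,c)$ with $b(t)\ge r_j$.
Replace $X$ by any candidate with the largest sum of the values $b(t)$, and let
$q,r$ be its payoffs.
\item[Step 2:] Let $K$ be the set of favourites of unmatched sellers. If
$K=\emptyset$, output $X$ and stop.
\item[Step 3:] For each $(i,j,c)\in K$, delete from $A$ this trade and every
trade $t=(i,j,c')$ with $b(t)<r_j$. Return to Step 1.
\end{description}

We call this the \emph{deletion form}. The algorithm of \cite{AJ}, which we call
the \emph{price form}, maintains a set $\widetilde E\subseteq E$ and a vector
$p$ of feasible prices instead of $A$. It starts from
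\[
p_{ij}=
\begin{cases}
\hi_{ij} & \text{if } f_{ji}(-\hi_{ij})\ge0,\\
\max\{\lo_{ij},\lfloor-f_{ji}^{-1}(0)\rfloor\} & \text{otherwise,}
\end{cases}
\]
and $\widetilde E$ is the set of pairs for which $(i,j,p_{ij})$ is acceptable.
It performs Steps 1 and 2 with the trades $(i,j,p_{ij})$,
$(i,j)\in\widetilde E$, in place of $A$. (In the notation of \cite{AJ}, the
favourites form $\widetilde E_P$, those with $b(t)\ge r_j$ form $\widehat E_P$,
and the rule for choosing $X$ is (s1) and (s2).) In place of Step 3 it computes,
for each pair occurring in $K$,
\[
m_{ij}=\max\{1,\lceil m^*_{ij}\rceil\},\qquad\text{where}\quad
f_{ji}(-(p_{ij}-m^*_{ij}))=r_j .
\]
The new price is $\max\{\lo_{ij},p_{ij}-m_{ij}\}$. The pair is dropped from
$\widetilde E$ if $p_{ij}-m_{ij}<\lo_{ij}$ or if the new price has negative
value for the seller.

These formulas presuppose that the real numbers $f_{ji}^{-1}(0)$ and $m^*_{ij}$
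exist when called for, which strict monotonicity alone does not guarantee. The
deletion form has no such requirement.

\begin{lemma}\label{same}
Suppose that the valuations are strictly increasing and that the formulas of the
price form are defined. Then the two forms have the same runs: after the same
choices in Step 1, they have the same set $K$ and the same candidates for the
next round.
\end{lemma}

\begin{proof}
We check by induction that $(i,j,p_{ij})$ is acceptable for all
$(i,j)\in\widetilde E$, and that
\[
A=\{\text{acceptable trades }(i,j,c)\mid (i,j)\in\widetilde E,\ c\le p_{ij}\}.
\]
Since $f_{ij}$ is strictly increasing, the two forms then have the same
favourites, so Steps 1 and 2 agree.

Initially $p_{ij}$ is the highest feasible price that the buyer accepts, if there
is one, and a seller who refuses a price refuses all lower prices. So the claim
holds at the start. For a pair occurring in $K$ and an integer $c$,
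\[
c\le p_{ij}-m_{ij}\quad\Longleftrightarrow\quad
c<p_{ij}\ \text{ and }\ f_{ji}(-c)\ge r_j .
\]
Hence the trades of this pair that survive Step 3 are its acceptable trades with
$c\le p_{ij}-m_{ij}$. If the pair is dropped, there are none. Otherwise the new
price is $p_{ij}-m_{ij}$. The seller accepts it, and so does the buyer, because
$X\subseteq A$ gives $r_j\ge0$. Other pairs are unchanged.
\end{proof}

\section{Existence of Pairwise Stability}

In this section the valuations are arbitrary real functions, and the proofs
refer to the deletion form. Under the hypotheses of Lemma~\ref{same}, each
statement holds for the price form as well.

\begin{lemma}\label{mono}
Step 1 always has a candidate, and $r$ never decreases.
\end{lemma}

\begin{proof}
The current $X$ is a candidate. This is clear in the first round. Later its
trades are still favourites, because Step 3 deletes only trades of unmatched
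sellers, and each of them has $b(t)=r_j$.

In any candidate, a matched buyer $j$ receives at least $r_j$. An unmatched
buyer was also unmatched in $X$, and so keeps the payoff zero.
\end{proof}

\begin{theorem}\label{term}
The algorithm stops after at most $N+1$ rounds, where $N$ is the number of
acceptable trades.
\end{theorem}

\begin{proof}
Every round that does not stop deletes the non-empty set $K$ from $A$.
\end{proof}

We now come to the main result.

\begin{theorem}\label{main}
Whatever choices are made in Step 1, the output of the algorithm satisfies
{\rm(p1)} and {\rm(p2)}. In particular, every market of Section 2 has a pairwise
stable outcome.
\end{theorem}

\begin{proof}
The output consists of acceptable trades, so (p1) holds. An unacceptable trade
has a negative value for one of its parties, and therefore satisfies (p2). Let
$t=(i,j,c)$ be acceptable.

Suppose that $t$ is still in $A$ at the end. Then $i$ has a favourite. Since
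$K=\emptyset$, he is matched, and his trade in $X$ is a favourite. Thus
$s(t)\le q_i$.

Suppose that $t$ was deleted. At that moment $b(t)\le r_j$. Otherwise $t$ would
belong to $K$, and so be a favourite of an unmatched seller. Inserting it into
$X$ would give a candidate for the preceding Step 1, since no buyer becomes
unmatched and, by Lemma~\ref{mono}, $b(t)$ also exceeds the earlier value of
$r_j$. The sum for this candidate would be larger by $b(t)-r_j>0$, contrary to
the choice of $X$. As $r$ never decreases, $b(t)\le r_j$ holds at the end too.
\end{proof}

Together with Lemma~\ref{same}, Theorems~\ref{term} and~\ref{main} give Theorems
6.5 and 6.6 of \cite{AJ}.

\medskip
\noindent\textbf{Remark.} A reader who wants only existence can avoid the
algorithm. The following argument is Sotomayor's \cite{Sot}, written so that
prices and ties need no separate treatment. Put
\[
Q_i(r)=\max\bigl(\{0\}\cup\{s(t)\mid t=(i,j,c)\text{ is a trade with }
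b(t)>r_j\}\bigr).
\]
Raising $r$ cannot raise $Q_i(r)$, and stability means that $r\ge\mathbf 0$ and
$q_i\ge Q_i(r)$ for all $i\in U$. Consider the matchings with $r\ge\mathbf 0$ in
which $q_i\ge Q_i(r)$ for all \emph{matched} sellers. The empty matching is one
of them. Take one with the largest $\sum_j r_j$. If an unmatched seller had
$Q_i(r)>0$, inserting a trade that attains $Q_i(r)$ would raise $r$, and hence
give a matching of the same kind with a larger sum. So $Q_i(r)=0=q_i$ for every
unmatched seller, and the matching is stable.

\section{Conclusion}

Once the algorithm of Ali and Javaid is written as a deletion process, its
correctness rests on the monotonicity of the buyers' payoffs and one insertion.
Inverse functions, rounding and monotone valuations occur only in
Lemma~\ref{same}, whose sole purpose is to recognize their formulas. Termination
needs no case distinction, and the stability proof needs no comparison between a
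blocking price and the current price.

The argument also treats all pairs alike. The proof of Theorem 6.6 in \cite{AJ}
bounds $f_{ij}(p_{ij})$ by a maximum taken over $\widetilde E$, and does not
discuss pairs outside $\widetilde E$. Here every trade of such a pair is either
unacceptable or deleted, so it is covered by Theorem~\ref{main}.

This is the simplest proof of the full theorem that we know. For the weaker
statement that a stable outcome exists, we have not found an idea simpler than
Sotomayor's.

\begin{thebibliography}{99}

\bibitem{AA} Y.~Ali and B.~Ali. Stability in a many-to-one job market with
general increasing functions. arXiv:1703.01391, 2017.

\bibitem{AF} Y.~Ali and R.~Farooq. Pairwise stability in a two-sided matching
market with indivisible goods and money. \emph{J. Oper. Res. Soc. Japan},
54:1--11, 2011.

\bibitem{AJ} Y.~Ali and A.~Javaid. Pairwise stability in two sided market with
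strictly increasing valuation functions. \emph{Discrete Math. Theor. Comput.
Sci.}, 19(1), \#10, 2017. arXiv:1603.05064.

\bibitem{AG} A.~Alkan and D.~Gale. Stable schedule matching under revealed
preference. \emph{J. Econom. Theory}, 112:289--306, 2003.

\bibitem{CK} V.~P. Crawford and E.~M. Knoer. Job matching with heterogeneous
firms and workers. \emph{Econometrica}, 49:437--450, 1981.

\bibitem{Dan} V.~I. Danilov. On the existence of stable contract systems.
arXiv:2505.12721, 2025.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of
marriage. \emph{Amer. Math. Monthly}, 69:9--15, 1962.

\bibitem{Lah} S.~Lahiri. Stable outcomes for two-sided contract choice problems.
arXiv:cs/0406051, 2004.

\bibitem{SS} L.~S. Shapley and M.~Shubik. The assignment game I: The core.
\emph{Internat. J. Game Theory}, 1:111--130, 1972.

\bibitem{Sot} M.~Sotomayor. A non-constructive elementary proof of the existence
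of stable marriages. \emph{Games Econom. Behav.}, 13:135--137, 1996.

\end{thebibliography}
\end{document}
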